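\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bl}{{\boldsymbol{\ell}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Improved Achievable Rates and the Asymptotic Capacity of an Optical Channel with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite memory Gaussian noise model of an optical fiber, whose noise variance grows as the cube of the input power averaged over $2N+1$ symbols. We give closed-form achievable rates, one of which strictly exceeds the bound of Shenoy and Sharma for all channel parameters. For each fixed $N\ge1$, we also prove a converse. It determines the capacity up to an error that is bounded over all powers, noise levels and nonlinearity coefficients, and that vanishes as the capacity grows. In particular, for a fixed channel with $N\ge1$ and power $P\to\infty$, the capacity is $\log\log P-\log\log\log P+\log(3/N)-1-\gamma+o(1)$ nats, where $\gamma$ is Euler's constant.
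\end{abstract}

\section{Introduction}
The Gaussian noise (GN) model treats the Kerr nonlinearity of a fiber as additive noise whose variance is cubic in the transmit power. Agrell, Alvarado, Durisi and Karlsson \cite{agrell} replaced the transmit power by a sliding average over $2N+1$ symbols. They computed lower bounds on the capacity of this finite memory model that do not decay at high power. Shenoy and Sharma \cite{ss} (see also \cite{ss2}) obtained a better bound, in closed form, from i.i.d. Gaussian inputs. Their bound is constant above a threshold power, and their numerical evidence suggested that it is close to capacity. We know of no better closed-form bound for this model, and of no matching converse.

Gains from input shaping have been found for other fiber models in \cite{ripple,secondini}. Memoryless channels with signal dependent noise were studied in \cite{ghour}, and noise whose variance is linear in past input powers in \cite{heat}. Partition functions with sliding windows were used in \cite{merhav} for Gaussian channels with input constraints. The work closest to our high power result concerns noncoherent fading. Double-logarithmic growth with the constant $-1-\gamma$ is known for memoryless Rayleigh fading \cite{lm}. Koch and Lapidoth \cite{kl} showed that capacity is still asymptotic to $\log\log P$ with finitely many paths. We borrow log-uniform inputs and the duality bound from \cite{lm}, and the idea of increasing the power along a block from \cite{kl}.

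In this paper, we first improve the bound of \cite{ss} at every power and memory. We then find, for fixed $N\ge1$, a formula for the capacity that is accurate to $o(1)$ whenever the capacity is large. It shows that the gap between capacity and the bound of \cite{ss} is unbounded in the power. It also shows that a gap remains near the usual operating power when the nonlinearity is weak.

Section \ref{prel} fixes the notation and the model. The two theorems are stated in Section \ref{main} and proved in Sections \ref{pf1} and \ref{pf2}. Section \ref{num} compares the bounds numerically, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prel}
\subsection{Notations}
Logarithms are natural, and rates are in nats unless bits are specified. Vectors are in boldface, and $|\bx|^2$ is the vector with entries $|x_k|^2$. We write $h$, $I$ and $D$ for differential entropy, mutual information and relative entropy. Euler's constant is $\gamma$, the digamma function is $\psi$, and $W$ is the inverse of $z\mapsto ze^z$ on $[0,\infty)$. Put
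\begin{equation}
g(\nu)=\log\nu-\psi(\nu),\qquad d(\nu)=1-\nu+\log\nu-\log\Gamma(\nu)+(\nu-1)\psi(\nu).
\end{equation}
A gamma variable $U$ with shape $\nu$ and mean $Q$ has $\E\log U=\log Q-g(\nu)$ and $h(U)=\log(eQ)-d(\nu)$. If $X$ is circularly symmetric, then $h(X)=\log\pi+h(|X|^2)$.

For $Z\sim\CN(0,1)$ and $b\in\mathbb C$, averaging over the phase of $Z$ gives $\E\log|Z+b|^2=\E\log\max\{|Z|^2,|b|^2\}$. The latter equals $-\gamma+\int_0^{|b|^2}(1-e^{-t})\,dt/t$, so
\begin{equation}
-\gamma\le\E\log|Z+b|^2\le-\gamma+|b|^2.\label{elog}
\end{equation}

\subsection{Channel Model}
Let $\sigma^2,\eta,P>0$, let $N\ge0$ be an integer, and put $w=2N+1$. The channel of \cite{agrell,ss} is
\begin{equation}
Y_i=X_i+Z_i\sqrt{V_i},\qquad V_i=\sigma^2+\eta S_i^3,\qquad S_i=\frac1w\sum_{k=i-N}^{i+N}|X_k|^2,\label{chan}
\end{equation}
for $1\le i\le n$. The $Z_i$ are i.i.d. $\CN(0,1)$ and independent of the input, and $X_k=0$ outside $1\le k\le n$. Every codeword must satisfy $\|\bx\|^2\le nP$. The operational capacity $C$ is non-decreasing in $P$.

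Let $\mathcal X_n$ be the set of $\bx\in\mathbb C^n$ with $\|\bx\|^2\le nP$ whose first $N$ and last $N$ entries vanish.

\begin{lem}\label{basic}
If $\E\|\bX^n\|^2\le nP$, then, with (\ref{chan}) extended to $1-N\le i\le n+N$,
\begin{equation}
C\ge\frac{I(\bX^n;Y_{1-N},\dots,Y_{n+N})}{n+2N}\ge\frac{I(\bX^n;\bY^n)}{n+2N}.\label{block}
\end{equation}
For any probability densities $q^{(n)}$ on $\mathbb C^n$,
\begin{equation}
C\le\liminf_{n\to\infty}\frac1n\sup_{\bx\in\mathcal X_n}D(P_{\bY^n|\bx}\|q^{(n)}).\label{dual}
\end{equation}
\end{lem}
\begin{proof}
Blocks padded with $N$ zeros at each end do not interact. Hence (\ref{block}) follows from the coding theorem for memoryless channels with a cost constraint \cite[Ch.~7]{gallager}. Any code can be padded in this way with no asymptotic loss of rate. Then (\ref{dual}) follows from Fano's inequality and the duality bound $I(X;Y)\le\sup_xD(P_{Y|x}\|q)$ \cite{lm}.
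\end{proof}
By (\ref{block}) and Fano's inequality, $C=\lim_n\frac1n\sup I(\bX^n;\bY^n)$, which is the quantity bounded in \cite{ss}.

\section{Bounds on Channel Capacity}\label{main}
For $Q>0$, $\nu\ge1$ and integers $L\ge1$, define
\begin{align}
R_1(Q,\nu)&=\log\left(1+\frac{Q}{\sigma^2+\eta Q^3(1+\frac1{w\nu})(1+\frac2{w\nu})}\right)-d(\nu),\\
R_2(Q)&=\log\frac{Q+\sigma^2+\eta\underline S(Q)}{\sigma^2+\eta Q^3}-g(w)-\frac{9(w+1)}{w^2}\eta Q^2,\\
R_3(L)&=\frac{L}{L+N}\left(\log M-1-\gamma-\frac{3w}{2M}-\frac{\log L!}{L}\right),
\end{align}
where
\begin{equation}
\underline S(Q)=\frac{(w-1)(w-2)(w-3)}{w^3}Q^3,\qquad M=\log\frac{\sigma^2+\eta(P/w)^3}{\sigma^2+\eta^{-1/2}},
\end{equation}
and $R_3$ is defined only when $M>0$. The main theorem of \cite{ss} states that $C\ge R_{\rm SS}$, where
\begin{equation}
R_{\rm SS}=R_1(\min\{P,P_N^*\},1),\qquad P_N^*=\left(\frac{\sigma^2w^2}{2\eta(w+1)(w+2)}\right)^{1/3}.
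\end{equation}

\begin{theo}\label{th1}
Let $N\ge0$. For all $0<Q\le P$ and $\nu\ge1$, we have $C\ge R_1(Q,\nu)$ and $C\ge R_2(Q)$. If $M>0$, then $C\ge R_3(L)$ for all $L\ge1$. Moreover, for every choice of the channel parameters,
\begin{equation}
R_1(\min\{P,P_N^*\},\nu)>R_{\rm SS}\label{strict}
\end{equation}
for all $\nu>1$ sufficiently close to $1$.
\end{theo}

The rate $R_2$ is designed for the usual operating power, and $R_3$ for very high power. To state the capacity formula, we introduce the dimensionless parameters
\begin{equation}
a=(\eta\sigma^4)^{-1/3},\qquad p=(\eta/\sigma^2)^{1/3}P,
\end{equation}
so that $ap=P/\sigma^2$. For $\bu\in\mathbb R_+^r$ and $\lambda\ge0$, let
\begin{equation}
s_i(\bu)=\frac1w\sum_{1\le k\le r,\ |k-i|\le N}u_k,\qquad
\cZ_r(\lambda)=\int_{\mathbb R_+^r}\prod_{i=1}^r\frac{e^{-\lambda u_i}}{1+s_i(\bu)^3}\,d\bu.\label{part}
\end{equation}
The integral is finite because $s_i\ge u_i/w$. Cutting a vector in two can only decrease each $s_i$, so $\cZ_{r+r'}\le\cZ_r\cZ_{r'}$. By Fekete's lemma, we may define
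\begin{equation}
\Lambda(\lambda)=\lim_{r\to\infty}\frac{\log\cZ_r(\lambda)}r=\inf_{r\ge1}\frac{\log\cZ_r(\lambda)}r,\qquad
\Phi_N(p)=\inf_{\lambda\ge0}\{\lambda p+\Lambda(\lambda)\}-1.\label{phi}
\end{equation}
Closed-form bounds on $\Phi_N$ are given in Lemma \ref{prop}. Our main result is the following.

\begin{theo}\label{th2}
Fix $N\ge1$, and let
\begin{equation}
F=\max\left\{\log a+\Phi_N(p),\ W\!\left(\frac{\log(1+p^3)}{Ne^{1+\gamma}}\right)\right\}.\label{F}
\end{equation}
For every $\eps>0$, there is an $F_0=F_0(N,\eps)$ such that $|C-F|\le\eps$ for all $(P,\sigma^2,\eta)$ with $F\ge F_0$. Moreover, $|C-F|$ is bounded over all $(P,\sigma^2,\eta)$ by a constant that depends only on $N$.
\end{theo}

Since $\Phi_N$ is bounded above and $W(z)=\log z-\log\log z+o(1)$, we obtain two special cases.

\begin{cor}\label{cor1}
Fix $N\ge1$. If $\sigma^2$ and $\eta$ are fixed and $P\to\infty$, then
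\begin{equation}
C=\log\log P-\log\log\log P+\log\frac3N-1-\gamma+o(1).\label{high}
\end{equation}
If $p$ is fixed and $\eta\sigma^4\to0$, then $C=\log a+\Phi_N(p)+o(1)$.
\end{cor}

\section{Proof of Theorem \ref{th1}}\label{pf1}
We use the auxiliary channel bound (see \cite{arnold}) in its backward form: for any conditional density $q$,
\begin{equation}
h(X|Y)\le-\E\log q(X|Y).\label{back}
\end{equation}

\subsection{Gamma distributed input energies}
Let the $X_i$ be i.i.d. and circularly symmetric, with $|X_i|^2$ gamma of shape $\nu$ and mean $Q$. When its window lies inside $[1,n]$, the variable $S_i$ is gamma of shape $w\nu$ and mean $Q$. Otherwise it is stochastically smaller. Hence
\[
\E V_i\le\bar v:=\sigma^2+\eta Q^3\Big(1+\frac1{w\nu}\Big)\Big(1+\frac2{w\nu}\Big).
\]
The noise is uncorrelated with $X_i$, so the best linear estimate of $X_i$ from $Y_i$ has mean square error at most $Q\bar v/(Q+\bar v)$. Therefore
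\[
\frac1nI(\bX^n;\bY^n)\ge\log(\pi eQ)-d(\nu)-\log\frac{\pi eQ\bar v}{Q+\bar v}=R_1(Q,\nu),
\]
and (\ref{block}) gives $C\ge R_1(Q,\nu)$. The derivative $d'(\nu)=-1+1/\nu+(\nu-1)\psi'(\nu)$ vanishes at $\nu=1$, while $\partial\bar v/\partial\nu<0$. Thus $\partial R_1/\partial\nu>0$ at $\nu=1$, which proves (\ref{strict}).

\subsection{A sharper analysis of Gaussian inputs}
We bound $h(\bY^n|\bX^n)$ and $h(\bY^n)$ separately.

\begin{lem}\label{conc}
If $S$ is gamma with shape $\nu$ and mean $Q$, then $\E\log(\sigma^2+\eta S^3)\le\log(\sigma^2+\eta Q^3)+g(\nu)$.
\end{lem}
\begin{proof}
With $y=\eta s^3/\sigma^2$, we have
\[
s^2\frac{d^2}{ds^2}\big[\log s+\log(\sigma^2+\eta s^3)\big]=-1+\frac{6y}{1+y}-\frac{9y^2}{(1+y)^2}=-\frac{(2y-1)^2}{(1+y)^2}.
\]
So the function in brackets is concave. Apply Jensen's inequality and $\E\log S=\log Q-g(\nu)$.
\end{proof}

The next proof adapts the Fisher information argument of Stam and Blachman \cite{blachman}. That argument was extended to dependent summands in \cite{johnson}.

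\begin{lem}\label{outent}
Let the $X_i$ be i.i.d. $\CN(0,Q)$, and put $v=\sigma^2+\eta\underline S(Q)$. Then
\[
h(\bY^n)\ge n\log\big(\pi e(Q+v)\big)-n\frac{9(w+1)}{w^2}\eta Q^2-2N\log\frac v{\sigma^2}.
\]
\end{lem}
\begin{proof}
Form $\bY_t$ by adding independent $\CN(0,t)$ noise to each output. Let $\mathcal J(t)$ be its Fisher information as a vector in $\mathbb R^{2n}$. De Bruijn's identity reads $\frac d{dt}h(\bY_t)=\mathcal J(t)/4$. The input and the total noise $\mathbf B=\bY_t-\bX^n$ have joint density
\[
f(\bx,\bb)=\prod_{j=1}^n\frac{e^{-|x_j|^2/Q}}{\pi Q}\cdot\frac{e^{-|b_j|^2/(V_j(\bx)+t)}}{\pi(V_j(\bx)+t)}.
\]
Its two score vectors are
\[
\xi=\nabla_{\bx}\log f=-\frac{2\bx}Q+\sum_j\Big(\frac{|b_j|^2}{V_j+t}-1\Big)\frac{\nabla V_j}{V_j+t},\qquad
\chi=\nabla_{\bb}\log f=\Big(\frac{-2b_j}{V_j+t}\Big)_{j=1}^n.
\]
The density of $\bY_t$ is $\int f(\bx,\by-\bx)\,d\bx$. The integrand and its derivatives have Gaussian decay in $\bx$. Differentiating under the integral shows that the score of $\bY_t$ is $\E[\chi|\bY_t]$. Integrating by parts in $\bx$ shows that it also equals $\E[\xi|\bY_t]$.

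Now $\xi$ is even in $\bb$ and $\chi$ is odd, so $\E\langle\xi,\chi\rangle=0$. Given the input, the variables $|B_j|^2/(V_j+t)-1$ are independent with mean $0$ and variance $1$. Hence, for $0\le\alpha\le1$,
\begin{equation}
\frac{\mathcal J(t)}4\le\frac{\E\|\alpha\xi+(1-\alpha)\chi\|^2}4
=\alpha^2\Big(\frac nQ+\sum_j\E\frac{\|\nabla V_j\|^2}{4(V_j+t)^2}\Big)+(1-\alpha)^2\sum_j\E\frac1{V_j+t}.\label{stam}
\end{equation}
For $N<j\le n-N$, we have $\E[1/(V_j+t)]\le1/(v+t)$. This is trivial for $w\le3$, where $v=\sigma^2$. For $w\ge5$, it follows from $\E S_j^{-3}=1/\underline S(Q)$ and the concavity of $z\mapsto1/(\sigma^2+t+\eta/z)$. For the other $j$, we use $V_j\ge\sigma^2$. Taking $\alpha=Q/(Q+v+t)$ in (\ref{stam}) gives
\[
\frac{\mathcal J(t)}4\le\frac n{Q+v+t}+\sum_j\E\frac{\|\nabla V_j\|^2}{4(V_j+t)^2}+2N\Big(\frac1{\sigma^2+t}-\frac1{v+t}\Big).
\]
Integrate over $[0,\tau]$, use $h(\bY_\tau)\ge n\log(\pi e\tau)$, and let $\tau\to\infty$. The middle term contributes $\sum_j\E[\|\nabla V_j\|^2/(4V_j)]$. The result follows from $\|\nabla V_j\|^2=36\eta^2S_j^5/w$, $V_j\ge\eta S_j^3$ and $\E S_j^2\le Q^2(w+1)/w$.
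\end{proof}

By Lemma \ref{conc}, $h(\bY^n|\bX^n)=\sum_j\E\log(\pi eV_j)\le n\log(\pi e(\sigma^2+\eta Q^3))+ng(w)$. Together with Lemma \ref{outent} and (\ref{block}), this gives $C\ge R_2(Q)$.

\subsection{Signaling through the noise variance}
The key observation is that every non-negative, non-decreasing sequence is a moving average of non-negative energies. Put $v_-=\sigma^2+\eta^{-1/2}$. Let $T_1\le\dots\le T_L$ be the order statistics of $L$ independent uniform variables on $[\log v_-,\log v_-+M]$, so that $h(\mathbf T)=\log(M^L/L!)$. For $1\le j\le L$, define
\[
A_j=\big((e^{T_j}-\sigma^2)/\eta\big)^{1/3},\qquad U_j=U_{j-w}+w(A_j-A_{j-1}),
\]
with $A_0=0$ and $U_j=0$ for $j\le0$. Then $U_j\ge0$ and, by induction, $\sum_{k=j-2N}^jU_k=wA_j\le P$. Take an independent copy $(\mathbf T',\bU')$ and send
\[
\bX^{2L}=\big(\sqrt{U_1},\dots,\sqrt{U_L},\sqrt{U'_L},\dots,\sqrt{U'_1}\big).
\]
This input meets the power constraint. The noise variance is $e^{T_j}$ at time $j-N$ and $e^{T_j'}$ at time $2L+1-j+N$.

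For $i=j-N$, put $G_j=\log|Y_i|^2-T_j=\log|Z_i+B_j|^2$, where $B_j=X_i/\sqrt{V_i}$ is independent of $Z_i$. Since $|X_i|^2\le wS_i\le w(V_i/\eta)^{1/3}$,
\[
\sum_{j=1}^L\E|B_j|^2\le\frac{Lw\eta^{-1/3}}M\int_{\log v_-}^\infty e^{-2t/3}dt\le\frac{3wL}{2M}.
\]
By (\ref{elog}), $\E[e^{G_j}-G_j]\le1+\gamma+\E|B_j|^2$. The same estimates hold for the primed half. Apply (\ref{back}), treating the $2L$ differences $G_j,G_j'$ as independent with density $\exp(z-e^z)$. By data processing,
\[
I(\bX^{2L};Y_{1-N},\dots,Y_{2L+N})\ge2\log\frac{M^L}{L!}-2L\Big(1+\gamma+\frac{3w}{2M}\Big).
\]
Dividing by $2L+2N$ as in (\ref{block}) gives $C\ge R_3(L)$. This completes the proof of Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{pf2}
Fix $N\ge1$ and write $\Phi=\Phi_N$. After dividing the input and output by $\sigma\sqrt a$, the channel becomes
\begin{equation}
Y_i=X_i+Z_i\sqrt{(1+S_i^3)/a},\qquad\|\bx\|^2\le np.\label{norm}
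\end{equation}
We use this form throughout the section. The following lemma is proved in the Appendix.

\begin{lem}\label{prop}
The function $\Phi$ is continuous and non-decreasing on $(0,\infty)$, and $\Phi(p)=\Lambda(0)-1$ for $p\ge40$. For $0<t\le p$ and $\nu\ge1$,
\begin{gather}
\log\frac t{1+6t^3}\le\Phi(p)\le\log p,\label{phi1}\\
\log\frac t{1+t^3}-d(\nu)-g(w\nu)\le\Phi(p)\le\frac1w\log\frac{w^w\,\Gamma(w/3)\Gamma(2w/3)}{3\,\Gamma(w)^2}-1.\label{phi2}
\end{gather}
\end{lem}

The second claim of the theorem follows from the first. Indeed, for fixed $a$, the function $F\ge0$ is continuous, non-decreasing and unbounded in $p$. If $F<F_0(N,1)$, raising $p$ until $F=F_0(N,1)$ shows that $0\le C\le F_0(N,1)+1$.

For the first claim, it suffices to show that $C-F\to0$ along every sequence of pairs $(a,p)$ with $F\to\infty$. Passing to subsequences, we may assume that $a$ and $p$ converge in $[0,\infty]$ and that the same term always attains the maximum in (\ref{F}).

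\subsection{Achievability}
\begin{lem}\label{gibbs}
For fixed $p$, we have $\liminf_{a\to\infty}(C-\log a)\ge\Phi(p)$.
\end{lem}
\begin{proof}
For $r\ge w$ and $\lambda>0$, let $\bU^r$ have the density $f_{r,\lambda}$ obtained by normalizing the integrand in (\ref{part}). Put $m_r(\lambda)=\frac1r\sum_k\E U_k$. This function is continuous, and $\int\partial_k(u_kf_{r,\lambda})\,d\bu=0$ gives $m_r(\lambda)\le1/\lambda$.

Fix $r$, and take the least $\lambda\ge1/r$ with $m_r(\lambda)\le p$. Either $\lambda=1/r$ or $m_r(\lambda)=p$, so $\lambda m_r(\lambda)\ge\lambda p-p/r$. By (\ref{phi}),
\[
h(\bU^r)-\sum_{i=1}^r\E\log(1+s_i(\bU^r)^3)=\log\cZ_r(\lambda)+r\lambda m_r(\lambda)\ge r(\Phi(p)+1)-p.
\]
Let $n$ be a multiple of $r$. Form $|\bX^n|^2$ by concatenating independent copies of $\bU^r$, and use independent uniform phases. At most $2N$ windows per block meet another block. For each of them, $\E\log(1+S_i^3)\le3\log(1+\E S_i)\le3\log(1+rp)$. Hence
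\begin{equation}
h(\bX^n)-\sum_{i=1}^n\E\log\big(\pi e(1+S_i^3)\big)\ge n(\Phi(p)-\delta_r),\qquad\delta_r=\frac{p+6N\log(1+rp)}r.\label{g1}
\end{equation}
Put $\hat S_i=s_i(|\bY^n|^2)$. Applying (\ref{back}) with the product of the laws $\CN(Y_i,(1+\hat S_i^3)/a)$ gives
\begin{equation}
h(\bX^n|\bY^n)+n\log a\le\sum_{i=1}^n\E\left[\log\big(\pi(1+\hat S_i^3)\big)+|Z_i|^2\frac{1+S_i^3}{1+\hat S_i^3}\right].\label{g2}
\end{equation}
As $a\to\infty$, we have $\hat S_i\to S_i$ almost surely. All moments of the input are finite because $\lambda>0$. By dominated convergence, the $i$th summand tends to $\E\log(\pi e(1+S_i^3))$.

This summand involves only the indices within distance $2N$ of $i$. For fixed $r$, only finitely many different summands therefore occur, and the convergence is uniform in $i$ and $n$. Now (\ref{g1}), (\ref{g2}) and (\ref{block}) give $\liminf_{a\to\infty}(C-\log a)\ge\Phi(p)-\delta_r$. Let $r\to\infty$.
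\end{proof}

Suppose first that $F=\log a+\Phi(p)$. Then $a\to\infty$, because $\Phi$ is bounded above. If $p\to0$, then (\ref{phi1}) gives
\[
C\ge R_1(P,1)\ge\log\frac{ap}{1+6p^3}\ge F-o(1).
\]
Otherwise $\min\{p,40\}\to p_0>0$ and $\Phi(p)\to\Phi(p_0)$. Apply Lemma \ref{gibbs} at a fixed power $p'<p_0$, use the monotonicity of $C$, and let $p'\uparrow p_0$. Again $C\ge F-o(1)$.

Suppose next that the second term attains the maximum, so that $\log(1+p^3)=e^{1+\gamma}NFe^F$. Then $p\to\infty$, and (\ref{phi1}) with $t=1$ gives $\log a\le F+\log7$. Thus
\[
M=\log\frac{1+(p/w)^3}{1+a^{3/2}}=e^{1+\gamma}NFe^F-O(F).
\]
Take $L=\lceil NF\rceil$. Since $\frac1L\log L!=\log(NF)-1+o(1)$ and $\frac L{L+N}\ge\frac F{F+1}$, we get
\[
C\ge R_3(L)=\frac L{L+N}\big(F+1+o(1)\big)\ge F-o(1).
\]

\subsection{Converse}
We quantize the largest energy in each window to a level, and apply (\ref{dual}) with a mixture over level sequences. Every positive peak of such a sequence must last for $w$ symbols. This restriction is the source of the function $W$ in (\ref{F}).

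Fix $\eps\in(0,1)$. We choose a multiplier $\lambda\ge0$ according to the following four cases.
\begin{itemize}
\item[(A)] $p\to0$. Then $ap\to\infty$ by (\ref{phi1}). Take $\lambda=1/p$.
\item[(B)] $p\to p_0\in(0,\infty)$. Then $a\to\infty$. Fix $\lambda$ with $\lambda p_0+\Lambda(\lambda)-1<\Phi(p_0)+\eps/2$.
\item[(C)] $p\to\infty$ and $a\to\infty$. Take $\lambda=0$.
\item[(D)] $p\to\infty$ and $a$ is bounded. Take $\lambda=0$.
\end{itemize}
In each case $\lambda p$ is bounded, so
\[
R:=F-\lambda p+3\eps\to\infty.
\]
Let $K\ge1$ be a constant, to be chosen last. Below, $c$ denotes constants that may depend on $N$, $\eps$ and the sequence, but not on $K$, on $n$ or on the position in the sequence. ``Eventually'' means beyond some position in the sequence, which may depend on $K$ but not on $n$.

With $\Delta$ as in the next lemma, put $K_j=Ke^{j\Delta/3}$. For $\bx\in\mathcal X_n$, define
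\[
\mu_i=\max_{|k-i|\le N}|x_k|^2,\qquad\ell_i=\min\{j\ge0:\mu_i\le K_j\}.
\]
We call $\ell_i$ the level at time $i$. Note that $\mu_i/w\le S_i\le\mu_i$ and $\sum_i\mu_i\le wnp$.

\begin{lem}[Positive levels]\label{pos}
There are $\Delta\ge3$ and $c_1$, depending only on $N$ and $\eps$, with the following property. For every $j\ge1$, there is a density $q_j$ on $\mathbb C$ such that, whenever $\ell_i=j$,
\[
D(P_{Y_i|\bx}\|q_j)\le\log\big(e^{\eps-1-\gamma}\Delta+c_1aK_j^{-2}\big).
\]
\end{lem}
\begin{proof}
Put $\delta=\eps/8$ and $\Delta'=\Delta+\log(2w^3)$. Choose $\Delta\ge3$ so large that $\Delta'+2/\delta\le e^{\eps/2}\Delta$. Let $v_0=K_{j-1}^3/(aw^3)$ and $\rho=w^3e^\Delta aK_j^{-2}$. If $\ell_i=j$, then $Y_i\sim\CN(x_i,v)$ with $v_0\le v\le e^{\Delta'}v_0$ and $|x_i|^2\le\rho v_0$.

If $\rho>\delta$, take $q_j=\CN(0,(\rho+e^{\Delta'})v_0)$. The divergence is at most $\log(\rho+e^{\Delta'})\le\log((1+e^{\Delta'}/\delta)\rho)$, which determines $c_1$.

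If $\rho\le\delta$, take
\[
q_j(y)=\frac{\exp\{-\delta\,\mathrm{dist}(\log(|y|^2/v_0),[0,\Delta'])\}}{\pi|y|^2(\Delta'+2/\delta)}.
\]
Put $G=\log(|Y_i|^2/v)$. At $y=Y_i$, the distance in the exponent is at most $|G|$. Hence the divergence is at most
\[
\log(\Delta'+2/\delta)-1+\E G+\delta\,\E|G|.
\]
By (\ref{elog}), $-\gamma\le\E G\le-\gamma+\delta$. Since $|G|\le2e^{G-1}-G$ and $\E e^G\le2$, we have $\E|G|\le3$. So the divergence is at most $\log\Delta+\eps-1-\gamma$.
\end{proof}

\begin{lem}[Runs at level zero]\label{zero}
There is a constant $c_0\ge1$, independent of $K$, such that eventually the following holds. For every $r\ge1$, there is a density $q_{0,r}$ on $\mathbb C^r$ such that, whenever $\ell_i=0$ throughout an interval $\mathcal I$ of length $r$,
\[
D(P_{\bY_{\mathcal I}|\bx}\|q_{0,r})\le\log c_0+r(R-\eps)+\lambda\|\bx_{\mathcal I}\|^2.
\]
\end{lem}
\begin{proof}
On $\mathcal I$, we have $|x_i|^2\le K$, and the noise variances lie between $1/a$ and $\theta:=(1+K^3)/a$. In case (D), the product of $r$ laws $\CN(0,K+\theta)$ gives divergence at most $r\log(aK+1+K^3)$. This suffices, since $R\to\infty$.

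In the other cases, take
\[
q_{0,r}(\by)=\frac1{\pi^r\cZ_r(\lambda)}\prod_{i=1}^r\frac{e^{-\lambda|y_i|^2}}{1+s_i(|\by|^2)^3}.
\]
Relabel $\mathcal I$ as $\{1,\dots,r\}$. The map $\by\mapsto s_i(|\by|^2)^{1/2}$ is a seminorm, and $s_i(|\bx_{\mathcal I}|^2)\le S_i$. The function $\log(1+z^6)$ is increasing and $6$-Lipschitz on $[0,\infty)$. Therefore
\[
\E\log\big(1+s_i(|\bY_{\mathcal I}|^2)^3\big)\le\log(1+S_i^3)+6\sqrt\theta.
\]
The entropy of $\bY_{\mathcal I}$ given $\bx$ is $\sum_i\log(\pi e(1+S_i^3)/a)$, so
\begin{equation}
D(P_{\bY_{\mathcal I}|\bx}\|q_{0,r})\le\log\cZ_r(\lambda)+r\big(\log a-1+\lambda\theta+6\sqrt\theta\big)+\lambda\|\bx_{\mathcal I}\|^2.\label{z1}
\end{equation}
In cases (A)--(C), eventually $\lambda\theta+6\sqrt\theta\le\eps$. Also, eventually,
\begin{equation}
\log\cZ_r(\lambda)\le\log c_0+r\big(\Phi(p)+1-\lambda p+\eps\big)\quad\text{for all }r.\label{z2}
\end{equation}
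In case (A), this follows from $\cZ_r(1/p)\le p^r$ and (\ref{phi1}). In cases (B) and (C), $\lambda$ is fixed, so $\cZ_r(\lambda)\le c_0e^{r(\Lambda(\lambda)+\eps/2)}$ for some $c_0$ and all $r$. Then (\ref{z2}) follows from the choice of $\lambda$ and Lemma \ref{prop}. Combine (\ref{z1}), (\ref{z2}) and $\log a+\Phi(p)\le F$.
\end{proof}

We now assign weights. A maximal run of $r$ zero levels has weight $c_0e^{-r\eps}$. A single position at level $j\ge1$ has weight $\beta_j=\alpha_j+\kappa_j$, where
\[
\alpha_j=e^{\eps-1-\gamma}\Delta\,e^{-R-\eps K_{j-1}/(wp)},\qquad\kappa_j=c_1aK_j^{-2}\,e^{-R-\eps K_{j-1}/(wp)}.
\]
For a level sequence $\bl$, let $\omega(\bl)$ be the product of these weights. Let $q_\bl$ be the corresponding product of densities from Lemmas \ref{pos} and \ref{zero}. Summing over the level sequences of all $\bx\in\mathcal X_n$, put
\[
\Omega_n=\sum_\bl\omega(\bl),\qquad q^{(n)}=\frac1{\Omega_n}\sum_\bl\omega(\bl)q_\bl.
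\]
Given $\bx$, the outputs are independent. Keeping only the term of $q^{(n)}$ that belongs to the level sequence of $\bx$, we obtain
\begin{equation}
D(P_{\bY^n|\bx}\|q^{(n)})\le\log\Omega_n+nR+\lambda\|\bx\|^2+\frac\eps{wp}\sum_i\mu_i\le\log\Omega_n+n(F+4\eps).\label{mix}
\end{equation}

\begin{lem}[Counting level sequences]\label{count}
If $K$ is large enough, then eventually $\sup_n\Omega_n<\infty$.
\end{lem}
\begin{proof}
Call a maximal interval of constant level a plateau. Consider a plateau at level $j\ge1$ with no higher neighbor. Take $i$ in it, and take $k$ with $|k-i|\le N$ and $|x_k|^2=\mu_i$. Since $x_k\ne0$, the interval $[k-N,k+N]$ lies in $[1,n]$. It contains $i$ and has all levels at least $j$, so it lies in the plateau. The plateau therefore has length at least $w$.

Define a \emph{hill} to be a sequence of positive levels that is first non-decreasing and then non-increasing, and whose maximum occurs at least $w$ times. Cut each maximal run of positive levels after every plateau that has two higher neighbors. By the previous paragraph, all the pieces are hills.

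A hill is determined by the multiplicity of its top level and the multiplicities of the lower levels on each side. If all $\beta_j<1$, the total weight of all hills is thus at most
\[
H=\sum_{j\ge1}\beta_j^w\prod_{l=1}^j(1-\beta_l)^{-2}.
\]
A level sequence consists of hills, separated and flanked by possibly empty zero runs. The total weight of a possibly empty zero run is at most $B=1+c_0/\eps$. Hence $\Omega_n\le B\sum_{m\ge0}(BH)^m$, and it suffices to show that $BH\le1/2$.

We claim that, eventually,
\begin{equation}
\alpha_j\le ce^{-R},\qquad\sum_{j\ge1}\alpha_j\le e^{-\eps}NR,\qquad\kappa_j\le cK^{-2}e^{-2j}.\label{three}
\end{equation}
The first bound is immediate. For the second, at most $1+\log(1+p^3)/\Delta$ indices $j$ satisfy $e^{(j-1)\Delta}\le1+p^3$. For the remaining indices, the successive values of $K_{j-1}/p$ are at least $1,e,e^2,\dots$. Thus
\[
\sum_j\alpha_j\le e^{\eps-1-\gamma-R}\big(\log(1+p^3)+c\big).
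\]
This tends to $0$ in cases (A) and (B). In cases (C) and (D), we have $R=F+3\eps$, and (\ref{F}) gives $\log(1+p^3)\le e^{1+\gamma}NFe^F$. So the sum is at most $e^{-2\eps}NF+o(1)$, as required. The third bound follows from $\Delta\ge3$ and
\[
ae^{-\eps/(wp)}\le ca\min\{p,1\}\le ce^F\le ce^R,
\]
where the middle step is (\ref{phi1}) with $t=\min\{p,1\}$.

Take $K$ so large that (\ref{three}) gives $\kappa_j\le e^{-2j}$. Eventually, all $\beta_j\le1/2$ and $\sum_j\beta_j^2\le1$. Since $-\log(1-\beta)\le\beta+\beta^2$ on $[0,1/2]$,
\[
\prod_{l=1}^j(1-\beta_l)^{-2}\le c\exp\Big(2\sum_{l=1}^j\alpha_l\Big)\le c\min\big\{e^j,\exp(2e^{-\eps}NR)\big\}.
\]
Using $\beta_j^w\le2^w(\kappa_j^w+\alpha_j^w)$, $w-1=2N$ and (\ref{three}), we get
\[
H\le c\sum_j\kappa_j^we^j+c\exp(2e^{-\eps}NR)\sum_j\alpha_j^w\le cK^{-2}+cR\exp\big(-2(1-e^{-\eps})NR\big).
\]
The last term tends to $0$ because $N\ge1$. Neither $c$ nor $B$ depends on $K$. For large $K$, we therefore have $BH\le1/2$ eventually.
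\end{proof}

By (\ref{dual}), (\ref{mix}) and Lemma \ref{count}, eventually $C\le F+4\eps$. As $\eps$ was arbitrary, Theorem \ref{th2} is proved.

\subsection{Variation of the capacity with memory}\label{memory}
Fix $p\ge2^{-1/3}$ and let $a\to\infty$. The GN rate $\log(1+Q/(\sigma^2+\eta Q^3))$ has its peak at $P_G^*=(\sigma^2/(2\eta))^{1/3}\le P$. The peak value is $\log a+\phi_G+o(1)$, where $\phi_G=\log(2^{2/3}/3)$. In the same limit,
\begin{equation}
R_{\rm SS}=\log a+\phi_G-\frac13\log\frac{(w+1)(w+2)}{w^2}+o(1).\label{sslim}
\end{equation}
For large $N$, the limiting loss of $R_{\rm SS}$ relative to the GN peak is thus $(1+o(1))/w$. By Corollary \ref{cor1}, the limiting loss of the capacity is $\phi_G-\Phi_N(p)$. Taking $t=2^{-1/3}$ and $\nu=1$ in (\ref{phi2}), and using Stirling's formula, we find
\[
\frac{\log2+o(1)}{2w}\le\phi_G-\Phi_N(p)\le\frac{1+o(1)}{2w}\qquad(N\to\infty).
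\]
So finite memory causes a real loss in this regime. For large $N$, that loss is asymptotically at most half of the one in (\ref{sslim}).

\section{Numerical Results}\label{num}
We use the parameters of \cite{agrell,ss}, namely $\eta=7244\ \mathrm W^{-2}$ and $\sigma^2=4.1\times10^{-6}$ W. Then $a\approx202$ and $P_G^*\approx0.657$ mW, and the GN peak is $6.752$ bits. Table \ref{tab} lists values of the closed-form bounds, valid for every $P\ge P_G^*$.

\begin{table}[h]
\centering
\caption{Achievable rates in bits per symbol}\label{tab}
\begin{tabular}{c|ccccc}
$N$&1&2&5&10&50\\\hline
$R_{\rm SS}$ \cite{ss}&6.372&6.505&6.631&6.686&6.738\\
$R_2(P_G^*)$&6.475&6.589&6.679&6.714&6.744
\end{tabular}
\end{table}

For $N=1$ and $p\ge2^{-1/3}$, the choice $t=2^{-1/3}$, $\nu=1.3$ in (\ref{phi2}) gives $-0.790\le\Phi_1(p)\le-0.7296$. The corresponding constant in (\ref{sslim}) is $-0.9027$. Hence, as $a\to\infty$ with $p$ fixed, $C-R_{\rm SS}$ converges to a limit between $0.16$ and $0.25$ bit.

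With these parameters, the second term of (\ref{F}) reaches the tabulated rates only at powers far beyond any physical range. Thus (\ref{high}) describes the model, and is not a prediction for a real fiber.

\section{Conclusion}\label{concl}
We have strictly improved the achievable rate of \cite{ss} for all channel parameters. For each fixed $N\ge1$, we have determined the capacity up to a bounded error that vanishes as the capacity grows. Our proof gives no explicit rate for this convergence, and the error bound is not claimed to be uniform in $N$. An explicit error bound would allow the converse to be applied to a given link.

\appendix[Proof of Lemma \ref{prop}]
\emph{Lower bounds.} Let $U_1,\dots,U_r$ be i.i.d. gamma with shape $\nu$ and mean $t\le p$. Non-negativity of relative entropy gives
\[
\log\cZ_r(\lambda)\ge h(\bU^r)-r\lambda t-\sum_i\E\log(1+s_i(\bU^r)^3).
\]
Hence $\Phi(p)\ge\log t-d(\nu)-\E\log(1+S^3)$, where $S$ is gamma with shape $w\nu$ and mean $t$. Lemma \ref{conc} gives the lower bound in (\ref{phi2}). For $\nu=1$, Jensen's inequality and $\E S^3\le6t^3$ give the one in (\ref{phi1}).

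\emph{Upper bounds.} Since $\cZ_r(1/p)\le p^r$, we have $\Phi(p)\le\log p$. Now let $\lambda>0$. In (\ref{part}), discard the denominators of the incomplete windows, and group the remaining indices $N<i\le r-N$ by their residue modulo $w$. H\"older's inequality gives
\[
\cZ_r(\lambda)\le\prod_{m=1}^w\left(\int_{\mathbb R_+^r}e^{-\lambda\sum_ku_k}\prod_{i\equiv m}(1+s_i^3)^{-w}d\bu\right)^{1/w}.
\]
The windows in one class are disjoint and cover all but at most $2w$ coordinates. Each uncovered coordinate contributes a factor $1/\lambda$. Each window contributes at most
\[
A=\frac{w^w}{\Gamma(w)}\int_0^\infty\frac{s^{w-1}}{(1+s^3)^w}ds=\frac{w^w\,\Gamma(w/3)\Gamma(2w/3)}{3\,\Gamma(w)^2}.
\]
So $\Lambda(\lambda)\le\frac1w\log A$ for all $\lambda>0$. Letting $\lambda\downarrow0$ in (\ref{phi}) gives the upper bound in (\ref{phi2}).

The function $\Phi$ is therefore finite. As an infimum of non-decreasing affine functions, it is concave and non-decreasing, and hence continuous on $(0,\infty)$.

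\emph{Saturation.} Let $r\ge w$, $\lambda>0$ and $\bU^r\sim f_{r,\lambda}$, as in Lemma \ref{gibbs}. Let $n_j\in[N+1,w]$ be the number of indices in the $j$th window. Sum the identities $\int\partial_k(u_k^2f_{r,\lambda})\,d\bu=0$ over $k$, and drop the term containing $\lambda$. With the Cauchy--Schwarz inequality, this gives
\[
2\sum_k\E U_k\ge\sum_j\E\left[\frac{3s_j^2}{1+s_j^3}\cdot\frac1w\sum_{|k-j|\le N}U_k^2\right]\ge3\sum_j\frac w{n_j}\E\left[s_j-\frac{s_j}{1+s_j^3}\right],
\]
where all indices lie in $[1,r]$.

The coefficient of $U_k$ in $\sum_jws_j/n_j$ is $\sum_{|j-k|\le N}1/n_j$. It is at least $1$ if $N<k\le r-N$, and at least $\sum_{m=N+1}^{2N+1}1/m>\log2$ otherwise. Also $w/n_j\le2$ and $s/(1+s^3)\le2^{2/3}/3$. Thus $(3\log2-2)\,m_r(\lambda)\le2^{5/3}$, and so $m_r(\lambda)\le40$.

The function $\frac1r\log\cZ_r(\lambda)$ has derivative $-m_r(\lambda)$ and is continuous at $0$. It follows that $\Lambda(\lambda)\ge\Lambda(0)-40\lambda$. For $p\ge40$, the infimum defining $\Phi(p)$ is therefore attained at $\lambda=0$. \hfill$\square$

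\end{document}
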